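# The Capacity Lost to Poisson Pumping in Tandem and Parallel Quantum Erasure Queue-Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity formulas for quantum Jackson networks assume that qubits are pumped in as a Poisson process. We ask how much classical capacity this costs when the source may choose any message-independent emission times. For a line of exponential first-come-first-served nodes and a log-concave survival function, no open-loop schedule beats the best Poisson source by more than a factor $2e$, whatever the number and speeds of the nodes. For exponential coherence times we prove three further results. First, a source that observes the queues also gains at most an absolute constant factor. Second, on a homogeneous line of growing length the optimal gain tends to exactly $e$, and periodic pumping attains it. Third, at a fixed rate on such a line, periodic pumping is exponentially worse than every other renewal process, although it is the best one for a single node. Finally, for $B$ parallel lines with fixed routing, log-concave survival and known qubit order, the worst-case open-loop gain is of order $B$.

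## I. Introduction

A qubit that crosses a network is stored at every node it visits, and it decoheres in storage. A source that pumps faster sends more qubits, but makes each of them wait longer. Mandalapu and Jagannathan [1] quantified this trade-off for networks of exponential servers with waiting time-dependent erasures. Their source is a Poisson process, whose rate they optimize for tandem and parallel topologies.

In this paper, we ask how much is lost by insisting on a Poisson source. A transmitter could equally run on a clock, emit bursts, or react to congestion. Two known facts suggest answers. For a single exponential server, constant spacing is the best renewal input of a given rate [2]. On the other hand, a long series of exponential servers turns a stationary ergodic input into a Poisson process [3], so one might expect the choice not to matter on a long line. Both suggestions turn out to be wrong. On a long line the information is carried by rare fast qubits, and their chances depend strongly on the pumping process.

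We keep the nodes of [1]: they serve in order of arrival, and they neither detect erasures nor recode. The emission times do not depend on the message, so no information is sent through timing. For parallel lines we assume, as is implicit in [1], that the destination knows the index of each qubit.

### A. Related Work and Contributions

Queue-channels with waiting time-dependent noise, and their coding theorems, are developed in [4], [5], [6]. Extremal arrival laws for a channel with queue length-dependent noise are studied in [7]. Recently, [8] optimized state-dependent qubit generation for a buffer of size two. All of these works concern a single queue, while the network results of [1] concern Poisson input. Tandem queues with deterministic input are much less explicit; their Brownian analogue is solved in [9]. We know of no earlier comparison, uniform in the length of the line, between the Poisson capacity and the capacity under arbitrary pumping.

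For a single line we give such a comparison, for open-loop schedules under log-concave survival (Theorem 1) and for adaptive sources under exponential survival (Theorem 2). For long homogeneous lines with exponential survival, we find the optimal capacity asymptotically (Theorem 3) and show that the single-queue optimality of the clock is reversed at a fixed rate (Theorem 4). Theorem 5 shows that no constant factor holds for all quantum Jackson networks with fixed routing.

Several tools are borrowed: the last-passage description of tandem queues [10], the ballot theorem [11], Prékopa's theorem [12], Kesten's disjoint-strip argument [13], and the single-server bound of Baccelli and Foss [14]. The last step of Theorem 1 is the factor-$e$ comparison of welfare and revenue from auction theory [15]. The factor $e$ in Theorem 3 arises from the same optimization as the throughput of slotted ALOHA [16].

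## II. Preliminaries & System Model

### A. Tandem Erasure Queue-Channel

A *line* consists of $m$ first-come-first-served nodes in series, with unlimited buffers, initially empty. Qubit $j$ needs an exponential service time $S_{j,i}$ of rate $\mu_i$ at node $i$. We write $\mu_*=\min_i\mu_i$. The qubits also have identically distributed coherence times $X_j\in(0,\infty)$, with survival function $q(t)=\mathbb P(X_j\ge t)$. All these variables are independent.

Qubits are emitted at times $0\le A_1\le A_2\le\cdots$. Qubit $j$ leaves the line at time $D_j$, after a delay $T_j=D_j-A_j$. It arrives intact if $T_j\le X_j$, and otherwise it arrives as an orthogonal erasure flag. This is the repeater-less model of [1]. For $q(t)=e^{-\kappa t}$ it is also the repeater-assisted model.

A code maps each of $M$ messages to an arbitrary state of $n$ qubits. The decoder makes a joint measurement, and may be told all emission and service times. The rate is $(\log_2M)/t_n$ bits/sec, where $t_n=\mathbb E\max_{j\le n}D_j$. A rate is achievable if it is approached with vanishing error probability as $n\to\infty$. Note that
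$$t_n\ge \mathbb EA_n,\qquad t_n\ge n/\mu_*. \tag{1}$$
All other logarithms are natural.

We use the erasure coding theorem of [4], [5] in the following form. Let $N_n$ be the number of the $n$ qubits that survive.

**Lemma 1.** *No rate above $\limsup_n \mathbb EN_n/t_n$ is achievable. If $t_n/n\to1/\lambda$ and $\mathbb P(N_n\ge rn)\to1$, then every rate below $\lambda r$ is achievable.*

*Proof.* The times and the erasure pattern are independent of the message. Given them, the decoder holds $N_n$ qubits. The Holevo bound and Fano's inequality give $(1-\epsilon)\log_2M\le \mathbb EN_n+1$ at error probability $\epsilon$. Conversely, a random binary code in a fixed basis has error probability at most $\mathbb P(N_n<rn)+M2^{-rn}$. ∎

### B. Types of Pumping

We compare four capacities.

1. *Poisson pumping.* $C_{\rm P}$ is the capacity with a Poisson source, optimized over rates $\lambda<\mu_*$. This is the quantity optimized in [1].
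2. *Periodic pumping.* $C_{\rm D}$ is the same quantity for the clock $A_j=j/\lambda$.
3. *Schedules.* $C_{\rm S}$ is the capacity when the emission times are arbitrary and possibly random, but independent of the service and coherence times.
4. *Adaptive pumping.* $C_{\rm A}$ is the capacity when $A_j$ may depend on private randomness and on all service and coherence times of qubits $1,\dots,j-1$. This includes every source that observes the queues and the erasures causally.

Clearly $\max(C_{\rm P},C_{\rm D})\le C_{\rm S}\le C_{\rm A}$.

### C. Delays

Consider lattice paths from $(j-k,1)$ to $(j,m)$ in which each step increases one coordinate by one. Let $G_k^{(j)}$ be the largest sum of the service times along such a path. Iterating the queueing recursion gives
$$T_j=\max_{0\le k<j}\big\{G^{(j)}_k-(A_j-A_{j-k})\big\}. \tag{2}$$
We write $(G_k)_{k\ge0}$ and $X$ for the corresponding variables of a tagged qubit with infinitely many predecessors. Thus $G_0$ is its own total service time. Put $\gamma_k=G_k-X$.

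Suppose the gaps between emissions are i.i.d. with mean $1/\lambda>1/\mu_*$, and let $U_k$ be their partial sums. The stationary delay [17] is distributed as
$$T=\sup_{k\ge0}\,(G_k-U_k). \tag{3}$$
By the ergodic theorem and Lemma 1, the capacity is $\lambda\,\mathbb Eq(T)$. We denote $\mathbb Eq(T)$ by $\psi(\lambda)$ for periodic pumping and by $\phi(\lambda)$ for Poisson pumping. As in [1],
$$\phi(\lambda)=\mathbb E\,q\Big(\sum_{i=1}^m\frac{\xi_i}{\mu_i-\lambda}\Big), \tag{4}$$
where the $\xi_i$ are independent unit exponentials.

For $q(t)=e^{-\kappa t}$, define
$$\phi_0=\prod_i\frac{\mu_i}{\mu_i+\kappa},\qquad \delta_i=\frac1{\mu_i}-\frac1{\mu_i+\kappa},\qquad \Delta=\sum_i\delta_i .$$
Then $\phi(\lambda)/\phi_0=\prod_i\frac{1-\lambda/\mu_i}{1-\lambda/(\mu_i+\kappa)}$. The $i$th factor is at most $1-\lambda\delta_i$, and its reciprocal is $1+\lambda\delta_i/(1-\lambda/\mu_i)$. Hence
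$$\phi_0\,e^{-\lambda\Delta/(1-\lambda/\mu_*)}\le\phi(\lambda)\le\phi_0\,e^{-\lambda\Delta}. \tag{5}$$
Taking $\lambda=1/(\Delta+1/\mu_*)$ for the lower bound, we obtain
$$\frac{\phi_0}{e(\Delta+1/\mu_*)}\le C_{\rm P}\le\frac{\phi_0}{e\Delta}. \tag{6}$$

## III. Tandem Queue-Channels

### A. Arbitrary Lines

The capacity $C_{\rm D}$ is the area of the largest rectangle under the curve $\psi$. Our first result says that no schedule obtains more than the whole area under this curve.

**Theorem 1.** *For every line and every survival function $q$,*
$$C_{\rm S}\le\int_0^{\mu_*}\psi(\lambda)\,d\lambda\le2\int_0^{\mu_*}\phi(\lambda)\,d\lambda .$$
*If $q$ is log-concave, then $C_{\rm S}\le2e\,C_{\rm P}$.*

*Proof.* We test all the qubits of a schedule against one common sample of the service times, and then compare the clock with a Poisson process through the ballot theorem. See Appendix VI-A. ∎

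*Remarks:* Log-concave survival functions include exponential decay, Gaussian decay and a hard deadline. The constant does not depend on the number of nodes, their rates or the coherence time scale.

The argument for Theorem 1 needs the emissions to be independent of the services. A different argument removes this restriction, at the price of a larger constant.

**Theorem 2.** *There is an absolute constant $K$ such that $C_{\rm A}\le K\,C_{\rm P}$ for every line and every exponential survival function $q(t)=e^{-\kappa t}$.*

*Proof.* See Appendix VI-B. ∎

*Remarks:* Necessarily $K\ge4$. For one node, emitting a qubit whenever the previous one leaves achieves $\mu^2/(\mu+\kappa)$, whereas $C_{\rm P}=(\sqrt{\mu+\kappa}-\sqrt\kappa)^2$. The ratio tends to $4$ as $\kappa\to\infty$.

### B. Long Homogeneous Lines

For long lines the gain can be found exactly.

**Theorem 3.** *Fix $\mu,\kappa>0$, and let $\mu_i=\mu$ and $q(t)=e^{-\kappa t}$. As $m\to\infty$,*
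$$C_{\rm A}\sim C_{\rm S}\sim C_{\rm D}\sim e\,C_{\rm P}\sim\frac{\mu(\mu+\kappa)}{\kappa m}\Big(\frac{\mu}{\mu+\kappa}\Big)^m .$$
*Moreover, there is $c=c(\mu,\kappa)>0$ such that $C_{\rm S}\le(1+e^{-cm})\,C_{\rm D}$ for all large $m$.*

*Proof.* See Appendix VI-C. ∎

*Remarks:* The result has a simple interpretation. A qubit conditioned to survive its own services moves at speed $\mu+\kappa$, while its predecessor moves at speed $\mu$. The predecessor therefore needs a head start of about $\Delta$. A clock can give this head start every time. A Poisson source gives it with probability $e^{-\lambda\Delta}$, and $\max_\lambda\lambda e^{-\lambda\Delta}=1/(e\Delta)$.

The clock in Theorem 3 slows down as the line grows. If the rate is held fixed, the clock becomes the worst renewal source.

**Theorem 4.** *In the setting of Theorem 3, fix $0<\lambda<\mu$. Let $C_m(F)$ be the capacity when the gaps are i.i.d. with a fixed law $F$ of mean $1/\lambda$. If $F$ is a point mass, then*
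$$\lim_{m\to\infty}\frac1m\log C_m(F)=-\frac{\kappa}{\mu-\lambda}.$$
*For every other such $F$,*
$$\liminf_{m\to\infty}\frac1m\log C_m(F)>-\frac{\kappa}{\mu-\lambda}.$$

*Proof.* See Appendix VI-D. ∎

*Remarks:* For Poisson pumping the exponent is $-\log\big(1+\kappa/(\mu-\lambda)\big)$. For $m=1$ the comparison goes the other way. There the delay is exponential with rate $\mu(1-z)$, where $z$ is the least root of $z=\int e^{-\mu(1-z)g}F(dg)$, and by Jensen's inequality the point mass minimizes $z$.

## IV. Quantum Jackson Networks of Parallel Lines

We now place $B$ lines in parallel. Each qubit is sent to line $b$ with probability $p_b>0$, independently of everything else. The parallel queue-channel of [1] is the case of two lines with one node each.

Let $\phi_b$ and $\mu_{*,b}$ refer to line $b$, and let $\Lambda=\min_b\mu_{*,b}/p_b$ be the stability limit. The best Poisson source achieves
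$$C_{\rm P}(p)=\sup_{\lambda<\Lambda}\ \sum_b\lambda p_b\,\phi_b(\lambda p_b).$$
Let $C_{\rm S}(p)$ be the capacity over all schedules.

**Theorem 5.** *Let $q$ be log-concave.*

*(a) If the Poisson source may choose its routing, then $C_{\rm S}(p)\le2e\max_{p'}C_{\rm P}(p')$ for every $p$.*

*(b) With fixed routing, $C_{\rm S}(p)\le2eB\,C_{\rm P}(p)$.*

*(c) For $q(t)=e^{-\kappa t}$ and every $B$, there are $B$ lines and a routing $p$ such that $C_{\rm S}(p)\ge\frac{B}{400}\,C_{\rm P}(p)$.*

*Proof.* See Appendix VI-E. ∎

*Remarks:* The schedule in (c) is burstier than a Poisson process. A single Poisson rate suits only a bounded number of the lines in the example, whereas batches of many different sizes suit all of them at once.

## V. Concluding Remarks

For a line with log-concave survival, the optimized Poisson formula of [1] gives the capacity under arbitrary schedules up to a factor $2e$. With exponential coherence times, the loss on a long homogeneous line tends to $e$, and a suitably slow clock recovers it without feedback. With parallel lines and fixed routing, the loss can grow linearly in the number of lines.

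We have not determined the best universal constants. The one in Theorem 1 lies in $[e,2e]$, and the one in Theorem 2 is at least $4$. It also remains open whether a constant factor holds for general Jackson networks when the routing is optimized too.

## VI. Appendix

### A. Proof of Theorem 1

Define $V=0$ if $\gamma_0>0$, and otherwise
$$V=\inf\{k/\gamma_k:\ k\ge1,\ \gamma_k>0\}.$$
Since $G_k$ is at least the sum of $k+1$ service times at the slowest node, $V\le\mu_*$ almost surely. For $\lambda>0$, we have $V\ge\lambda$ exactly when $\gamma_k\le k/\lambda$ for all $k\ge0$. By (3),
$$\psi(\lambda)=\mathbb P(V\ge\lambda),\qquad \mathbb EV=\int_0^{\mu_*}\psi(\lambda)\,d\lambda .$$

*Upper bound for schedules.* Take one copy of $\gamma=(\gamma_k)$, independent of the schedule. By (2) and linearity of expectation, $\mathbb EN_n=\mathbb EN'$, where
$$N'=\#\{j\le n:\ A_j-A_{j-k}\ge\gamma_k\text{ for all }0\le k<j\}.$$
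If $\gamma_0>0$, then $N'=0$. Otherwise take any $k\ge1$ with $\gamma_k>0$. Each gap appears at most $k$ times in $\sum_{k<j\le n}(A_j-A_{j-k})$, so this sum is at most $kA_n$. Hence
$$N'\le k+kA_n/\gamma_k. \tag{7}$$
Using (1) and $N'\le n$, we get
$$\frac{\mathbb E[N'\mid\gamma]}{t_n}\le \mathbf 1\{\gamma_0\le0\}\,\min\Big\{\mu_*,\ \inf_{k:\gamma_k>0}\Big(\frac{k\mu_*}{n}+\frac k{\gamma_k}\Big)\Big\}.$$
The right side does not depend on the schedule, and it decreases to $V$ as $n\to\infty$. Bounded convergence and Lemma 1 give $C_{\rm S}\le\mathbb EV$.

*Comparison with Poisson pumping.* Let $\Pi_1<\Pi_2<\cdots$ be the points of a unit-rate Poisson process. The ballot theorem [11] states that
$$\mathbb P(\Pi_k\ge ku\text{ for all }k\ge1)=1-u,\qquad 0\le u\le1.$$
If $V>0$, then $\gamma_k\le k/V$ for all $k\ge0$. Conditioning on $\gamma$ and taking $U_k=\Pi_k/\lambda$ in (3), we find
$$\phi(\lambda)\ge\mathbb E\big[(1-\lambda/V)\,;\,V>\lambda\big].$$
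Integration over $\lambda$ gives $\int_0^{\mu_*}\phi\ge\mathbb EV/2$.

*Log-concave $q$.* Substituting $\xi_i=e^{y_i}$ in (4),
$$\phi(\lambda)=\int_{\mathbb R^m}q\Big(\sum_ie^{\,y_i-\log(\mu_i-\lambda)}\Big)\prod_ie^{\,y_i-e^{y_i}}\,dy .$$
The argument of $q$ is jointly convex in $(y,\lambda)$, and $\log q$ is concave and nonincreasing. The integrand is therefore jointly log-concave. Marginals of log-concave functions are log-concave [12], so $\phi$ is log-concave on $[0,\mu_*)$.

The function $\phi$ is positive and smooth on this interval, and it tends to zero at $\mu_*$. Thus $\lambda\phi(\lambda)$ has an interior maximizer $\lambda^\circ$, at which $(\log\phi)'=-1/\lambda^\circ$. The tangent line to $\log\phi$ at this point gives
$$\phi(\lambda)\le\phi(\lambda^\circ)\,e^{1-\lambda/\lambda^\circ}. \tag{8}$$
Hence $\int_0^{\mu_*}\phi\le e\lambda^\circ\phi(\lambda^\circ)=e\,C_{\rm P}$. ∎

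### B. Proof of Theorem 2

All implied constants in this proof are absolute. Each qubit survives with probability at most $\phi_0$, so $C_{\rm A}\le\mu_*\phi_0$. In view of (6), it suffices to prove $C_{\rm A}=O(\phi_0/\Delta)$. Put
$$a_i=1/\mu_i,\qquad\sigma^2=\sum_ia_i^2,\qquad\ell(u)=\prod_i(1+ua_i)^{-1},\qquad\theta=\min(\kappa/2,\,1/\sigma).$$
Then $\ell(\kappa)=\phi_0$, $\Delta\le\kappa\sigma^2$, and $\theta\delta_i\le\theta a_i\le1$.

*Step 1: counting survivors in a window.* Fix $L>0$ and a time $t$. On the event $A_n\ge t$, let $J$ be the first index with $A_J\ge t$. If qubit $J+k$ is emitted before time $t+L$, then by (2) its delay is at least $\max\big(G_0^{(J+k)},G_k^{(J+k)}-L\big)$.

The event $\{J=j\}$ is independent of the service and coherence times of qubits $j,j+1,\dots$. So the expected number of survivors emitted in $[t,t+L)$ is at most $\mathbb P(A_n\ge t)\,\Sigma$, where
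$$\Sigma=\sum_{k\ge0}\mathbb E\,e^{-\kappa\max(G_0,\,G_k-L)}.$$
Integrating over $t\ge-L$ gives $L\,\mathbb EN_n\le(L+\mathbb EA_n)\Sigma$. Therefore $C_{\rm A}\le\Sigma/L$.

*Step 2: a bound on passage times.* We claim that
$$\sum_{k\ge0}\mathbb Ee^{-\theta G_k}=O\big(\ell(\theta)/(\theta\sigma)^2\big). \tag{9}$$
Fix an integer $r\ge1$ and let $s=\sigma/\sqrt r$. Cut the line into consecutive blocks, closing a block as soon as its sum $v=\sum a_i^2$ reaches $s^2$. A remainder with sum below $s^2$ may be left over.

For a closed block whose last node has mean service time $a$, set $d=\lfloor a^2/s^2\rfloor$. Since $\max(s^2,a^2)\le v<s^2+a^2$, we have $v/(2s^2)\le1+d\le2v/s^2$. Summing over the closed blocks,
$$(r-1)/2\le\sum(1+d)\le2r.$$

Build a path as follows. It crosses each closed block along the heavier of two consecutive qubits, and then collects $d$ further service times at the last node of the block. This advances the qubit index by $1+d$ per block. It crosses the remainder along a single qubit. The weight of this path is a lower bound for $G_{2r}$, and different blocks contribute independently.

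Let $Y,Y'$ be the total service times of the two qubits in a closed block, and write $\max(Y,Y')=\frac12(Y+Y')+\frac12|Y-Y'|$. Tilt the law by $e^{-\theta(Y+Y')/2}$. The normalizing constant is $\prod(1+\theta a_i/2)^{-2}\le\prod(1+\theta a_i)^{-1}$, with products over the block.

Under the tilted law the service times are independent exponentials with means $\hat a_i=a_i/(1+\theta a_i/2)\ge2a_i/3$. So $Y-Y'$ has characteristic function
$$\prod(1+\omega^2\hat a_i^2)^{-1}\le\big(1+(2s\omega/3)^2\big)^{-1}.$$
Average both sides over a Cauchy variable $\omega$ of scale $\theta/2$. The left side becomes the tilted mean of $e^{-\theta|Y-Y'|/2}$, and the right side becomes $(1+\theta s/3)^{-1}$.

If $d\ge1$, then $a\ge s$, so each of the $d$ further service times also contributes a factor at most $(1+\theta s/3)^{-1}$. Since $1+x/3\ge e^{x/4}$ on $[0,1]$,
$$\mathbb Ee^{-\theta G_{2r}}\le\ell(\theta)(1+\theta s/3)^{-(r-1)/2}\le e^{1/8}\,\ell(\theta)\,e^{-\theta\sigma\sqrt r/8}.$$
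As $G_k$ increases with $k$ and $\theta\sigma\le1$, summing over $r$ proves (9).

*Step 3: choosing the window.* For $k\ge1$, $G_k$ is at least the passage time through the $k$ predecessors alone. That time is independent of $G_0$ and is distributed as $G_{k-1}$. Using $\kappa\max(x,y)\ge(\kappa-\theta)x+\theta y$, we get
$$\Sigma\le\phi_0+e^{\theta L}\,\ell(\kappa-\theta)\sum_{k\ge0}\mathbb Ee^{-\theta G_k}.$$
Also, since $1+x/2\ge e^{x/3}$ on $[0,1]$,
$$\frac{\ell(\kappa-\theta)\,\ell(\theta)}{\ell(\kappa)}=\prod_i\big(1+\theta(1-\theta/\kappa)\delta_i\big)^{-1}\le e^{-\theta\Delta/3}.$$
Take $L=\Delta/3+1/\theta$. Then (9) and Step 1 give $C_{\rm A}=O\big(\phi_0/(\theta^2\sigma^2L)\big)$. If $\theta=1/\sigma$, the denominator is at least $\Delta/3$. If $\theta=\kappa/2$, it is at least $\theta\sigma^2\ge\Delta/2$. ∎

### C. Proof of Theorem 3

Let $a=1/\mu$ and $\tilde a=1/(\mu+\kappa)$, so that $\Delta=m(a-\tilde a)$. The last expression in the theorem is $\phi_0/\Delta$, and $eC_{\rm P}\sim\phi_0/\Delta$ by (6).

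Let $\tilde{\mathbb P}$ be the law conditioned on the event $\gamma_0\le0$, which has probability $\phi_0$. Under $\tilde{\mathbb P}$, the tagged qubit has independent exponential service times of mean $\tilde a$, and $X-G_0$ is an independent exponential of rate $\kappa$. All other service times keep their law.

*Concentration.* For $0<\epsilon<1$, let $\mathcal G_\epsilon$ be the event
$$\gamma_1>(1-\epsilon)\Delta\quad\text{and}\quad\gamma_k\le(1+k\epsilon)\Delta\ \text{ for all }k\ge1.$$
We claim that $\eta_\epsilon=\tilde{\mathbb P}(\mathcal G_\epsilon^c)$ is exponentially small in $m$.

Put $u=\epsilon(a-\tilde a)/3$. The variable $G_1$ is at least the total service time of the predecessor. By Chernoff bounds, $G_1\ge m(a-u)$ and $|X-m\tilde a|\le mu$ outside an event of exponentially small probability.

Next, $G_k$ is a maximum over $\binom{m+k-1}{k}\le m^k$ paths, each containing $m+k$ independent exponentials of mean at most $a$. Choose $\theta\in(0,\mu)$ with $-\log(1-\theta a)\le\theta(a+u/2)$. For $k\ge1$,
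$$\tilde{\mathbb P}\big(G_k>m(a+ku)\big)\le\big(m\,e^{\theta(a+u/2)}e^{-\theta um/2}\big)^k .$$
The sum over $k\ge1$ is exponentially small. Outside all these exceptional events $\mathcal G_\epsilon$ holds, which proves the claim.

*Achievability.* Take a clock of period $\tau=(1+\epsilon)\Delta$. On $\mathcal G_\epsilon$ we have $\gamma_k\le k\tau$ for all $k\ge1$. Hence, for large $m$,
$$C_{\rm D}\ge\frac{(1-\eta_\epsilon)\,\phi_0}{(1+\epsilon)\Delta}.$$

*Upper bound for adaptive pumping.* If qubit $j\ge2$ survives, then by (2) we have $G_0^{(j)}\le X_j$, together with at least one of
$$A_j-A_{j-1}>(1-\epsilon)\Delta,\qquad G_1^{(j)}-X_j\le(1-\epsilon)\Delta.$$
The first alternative is independent of $\{G_0^{(j)}\le X_j\}$, and it holds for at most $A_n/((1-\epsilon)\Delta)$ indices. The second holds jointly with $G_0^{(j)}\le X_j$ with probability at most $\phi_0\eta_\epsilon$. By (1) and Lemma 1,
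$$C_{\rm A}\le\frac{\phi_0}{(1-\epsilon)\Delta}+\mu\phi_0\eta_\epsilon .$$
Letting $m\to\infty$ and then $\epsilon\to0$ proves the asymptotic equivalences.

*Upper bound for schedules.* Take $\epsilon=1/4$ and write $\eta=\eta_{1/4}$. Given the schedule, a qubit that follows a gap $g$ survives with probability at most $\phi_0\tilde{\mathbb P}(\gamma_1\le g)$. If $g\le3\Delta/4$, this is at most $\phi_0\eta$.

If $g>3\Delta/4$, then on $\mathcal G_{1/4}$ we have $\gamma_k\le kg$ for all $k\ge2$. For large $m$ we also have $1/g<\mu$, and so
$$\phi_0\tilde{\mathbb P}(\gamma_1\le g)\le\psi(1/g)+\phi_0\eta\le g\,C_{\rm D}+\phi_0\eta.$$
Summing over the qubits gives $C_{\rm S}\le C_{\rm D}+\mu\phi_0\eta$. Since $C_{\rm D}\sim\phi_0/\Delta$, the relative error is exponentially small. ∎

### D. Proof of Theorem 4

Let $\tau=1/\lambda$. For $s>1/\mu$, put
$$T(s)=\sup_{k\ge0}(G_k-ks),\qquad h(s)=\frac1{\mu-1/s},$$
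and let $\beta=-h'(\tau)=\lambda^2/(\mu-\lambda)^2$. The supremum in (3) is convex in $(U_k)$. Comparing with Poisson pumping of rate $1/s$, Jensen's inequality gives
$$\mathbb ET(s)\le m\,h(s). \tag{10}$$

*The clock.* By (10) and Jensen's inequality, $\mathbb Ee^{-\kappa T(\tau)}\ge e^{-\kappa mh(\tau)}$.

For the matching upper bound we use Rost's theorem [18] (see also [19, Theorem 1.6]): the mean passage time across a block of $\lceil\beta N\rceil$ qubits and $N$ nodes is $N(1+\sqrt\beta)^2/\mu+o(N)$. Note that $(1+\sqrt\beta)^2/\mu-\beta\tau=h(\tau)$.

Put $k_0=\lceil\beta N\rceil$, and call the passage time of a block minus $k_0\tau$ its *score*. Given $\epsilon>0$, fix $N$ so that the mean score is at least $N(h(\tau)-\epsilon)$. Place $r=\lfloor m/N\rfloor$ disjoint blocks corner to corner in a diagonal chain. Their scores are i.i.d. and bounded below. Hence, for some $c>0$ and all large $m$, the total score is below $m(h(\tau)-2\epsilon)$ with probability at most $e^{-cm}$.

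Fix an integer $R>\kappa h(\tau)/c$. Take $R$ copies of the chain, shifted by successive multiples of $k_0$ in the qubit index. They are disjoint, hence independent, and the optimal path through each extends to a path counted in $G_{(r+R)k_0}$. Thus $T(\tau)$ is at least the largest total score minus $Rk_0\tau$. It follows that
$$\mathbb Ee^{-\kappa T(\tau)}\le e^{\kappa Rk_0\tau-\kappa m(h(\tau)-2\epsilon)}+e^{-cRm}.$$
Letting $m\to\infty$ and then $\epsilon\to0$ proves the first statement.

*Other gap laws.* Let $g\sim F$ be nonconstant. A suitable multiple $w(g)$ of $\mathbf 1\{g>\tau\}-\mathbb P(g>\tau)$ is bounded and satisfies $\mathbb Ew(g)=0$ and $\mathbb E[g\,w(g)]=1$.

Fix a small $\epsilon>0$ and put $N=\lceil2\beta m\rceil$. Let $\mathbb Q$ be the law under which the first $N$ gaps have density $1+\epsilon w$ with respect to $F$, and the others are unchanged. The first $N$ gaps then have mean $\tau+\epsilon$, and $D(\mathbb Q\|\mathbb P)\le N\epsilon^2\,\mathbb Ew^2$. Consider the event
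$$\mathcal E=\{U_k\ge k(\tau-\epsilon)+2\epsilon\min(k,N)-\epsilon^2m\ \text{ for all }k\}.$$
By the strong law of large numbers, applied before and after the index $N$, we have $\mathbb Q(\mathcal E)\to1$. The entropy inequality $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le D(\mathbb Q\|\mathbb P)+\log2$ then gives
$$\liminf_m\tfrac1m\log\mathbb P(\mathcal E)\ge-2\beta\epsilon^2\,\mathbb Ew^2.$$
On $\mathcal E$, the delay (3) satisfies
$$T\le\epsilon^2m+\max\{T(\tau+\epsilon),\ T(\tau-\epsilon)-2\epsilon N\}.$$

By (10) and Markov's inequality, each of the two events $T(\tau\pm\epsilon)\le m(h(\tau\pm\epsilon)+\epsilon^2)$ has probability bounded away from zero, uniformly in $m$. Both are decreasing in the independent service times, so they are positively correlated by Harris's inequality [20]. They are also independent of the gaps.

For small $\epsilon$ we have $h(\tau-\epsilon)-4\beta\epsilon\le h(\tau+\epsilon)$. On the intersection of the three events, therefore, $T\le m(h(\tau+\epsilon)+2\epsilon^2)$. Hence
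$$\liminf_m\tfrac1m\log\mathbb Ee^{-\kappa T}\ge-\kappa h(\tau)+\kappa\beta\epsilon-O(\epsilon^2),$$
which exceeds $-\kappa h(\tau)$ for small $\epsilon$. ∎

### E. Proof of Theorem 5

*Upper bounds.* Lemma 1 holds unchanged, and now $t_n\ge n/\Lambda$. Line $b$ receives $np_b$ qubits on average, at times independent of its services, so (7) applies to it.

Let $V_b$, $\lambda_b^\circ$ and $C_{{\rm P},b}$ be the quantities of Appendix VI-A for line $b$ alone. The argument there bounds the contribution of this line to $C_{\rm S}(p)$ by
$$\mathbb E\min(V_b,\Lambda p_b)\le\min\{2e\,C_{{\rm P},b},\ \Lambda p_b\,\phi_b(0)\}.$$
A Poisson source of rate $\sum_b\lambda_b^\circ$ with routing $p'_b\propto\lambda_b^\circ$ achieves $\sum_bC_{{\rm P},b}$. This proves (a).

If $\lambda_b^\circ<\Lambda p_b$, then $C_{\rm P}(p)\ge C_{{\rm P},b}$. Otherwise, (8) gives $\phi_b(x)\ge\phi_b(\lambda_b^\circ)\ge\phi_b(0)/e$ for all $x<\Lambda p_b$, so $C_{\rm P}(p)\ge\Lambda p_b\phi_b(0)/e$. In both cases line $b$ contributes at most $2e\,C_{\rm P}(p)$. This proves (b).

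*The network for (c).* Rescale time so that $\kappa=1$. For $1\le b\le B$, let $p_b=z4^{-b}$, where the normalizing constant $z$ lies in $[3,4]$. Let $\alpha_b>2$ solve $\alpha/\log(1+\alpha)=2^b$.

For a large parameter $H$, line $b$ has $m_b=\lceil H/\log(1+\alpha_b)\rceil$ identical nodes. Their mean service time $a_b$ is defined by
$$\phi_b(0)=(1+a_b)^{-m_b}=2^be^{-H}.$$
As $H\to\infty$, we have $a_b\to\alpha_b$ and $m_ba_b/H\to2^b$. In particular, $\Delta_b=m_ba_b^2/(1+a_b)\ge2^{b-1}H$ for large $H$.

*Poisson pumping.* Put $y_b=\lambda p_b2^bH$, so that $y_{b+1}=y_b/2$. By (5), the capacity at rate $\lambda$ is at most
$$\frac{e^{-H}}H\sum_by_be^{-y_b/2}\le\frac{e^{-H}}H\sum_b2\int_{y_b/2}^{y_b}e^{-y/2}\,dy\le\frac{4e^{-H}}H. \tag{11}$$

*Batch pumping.* Let $\epsilon=1/40$. For each $1\le l\le B$, emit batches of $4^l$ qubits at the points of an independent Poisson process of rate $\epsilon2^{-l}/H$. The total qubit rate $\lambda$ tends to zero as $H\to\infty$. The batches that send at least one qubit to line $b$ form a Poisson process of rate
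$$\nu_b=\frac\epsilon H\sum_l2^{-l}\big(1-(1-p_b)^{4^l}\big).$$
The term $l=b$ gives a lower bound, and $1-(1-p_b)^{4^l}\le\min(1,4^{l-b+1})$ gives an upper bound:
$$0.9\,\epsilon\,2^{-b}/H\le\nu_b\le6\,\epsilon\,2^{-b}/H.$$

Compare line $b$ with a system that admits a batch only after the previous batch has left the line completely. By (2), this can only postpone departures. The comparison system is an M/G/1 queue whose service time is the time needed to clear one batch.

For a batch of $k$ qubits, the clearing time $G$ is a maximum over at most $2^{m_b+k}$ paths, each with at most $m_b+k$ terms. Hence $\mathbb Ee^{G/(2a_b)}\le4^{m_b+k}$, and so $\mathbb EG\le3a_b(m_b+k)$. For large $H$, the load of the M/G/1 queue is therefore
$$\rho_b\le3a_b(m_b\nu_b+\lambda)\le18\epsilon+o(1)\le\tfrac12 .$$
In particular every line is stable, and $t_n/n\to1/\lambda$.

Busy periods of this queue begin at rate $\nu_b(1-\rho_b)\ge\nu_b/2$. The first qubit of each busy period finds the real line empty, and so survives with probability $\phi_b(0)$. By the renewal-reward theorem and Lemma 1,
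$$C_{\rm S}(p)\ge\sum_b\frac{\nu_b\,\phi_b(0)}2\ge0.45\,\epsilon\,B\,\frac{e^{-H}}H .$$
Together with (11), this gives $C_{\rm S}(p)/C_{\rm P}(p)\ge0.45B/160>B/400$. ∎
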